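# ON THE WORST-CASE NUMBER OF ITERATIONS OF ITERATIVE VARYING-COEFFICIENT INDEPENDENCE SCREENING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iterative screening is meant to avoid a large search in high-dimensional varying-coefficient models. The IVIS algorithm of Song, Yi and Zou (2014) screens $k_1$ of the $p$ covariates, and then alternates between adding one covariate and refitting with a group penalty until the model stabilizes. We show that, in exact arithmetic, it can take about as many iterations as there are models. With a fixed penalty level and more basis functions than covariates, there are nearly orthonormal designs, with a strictly convex criterion, on which IVIS visits a fraction $1-o(1)$ of all models of size $d$, provided $d(d+k_1)=o(p)$. This matches the upper bound when the model size is limited to $d$. Long runs also occur in random samples. We construct models with highly collinear covariates, satisfying the sure screening conditions, in which IVIS takes at least $(\lfloor (p-k_1)/d\rfloor-3)^d$ iterations with probability tending to one. Here the group SCAD criterion is minimized globally, $d$ may grow as a small power of the sample size, and the penalty level may be tuned arbitrarily within a specified range. In the strictly convex case, a different forward step gives a bound polynomial in $p$ and a condition number.

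*Key words and phrases:* Group SCAD, iteration complexity, iterative screening, varying-coefficient models.

## 1. Introduction

When covariates are very numerous, computing cost decides which selection methods can be used. Fan and Lv (2008) proposed ranking covariates by marginal association, and iterating the ranking to recover those that it overlooks. Fan, Feng and Song (2011) developed a greedy form of the iteration for additive models, and Fan, Ma and Dai (2014) treated varying coefficients. For longitudinal data, Song, Yi and Zou (2014), henceforth SYZ, introduced varying-coefficient independence screening (VIS) and its iterative version, IVIS. Their theory covers VIS and leaves IVIS for later work. Their case for the speed of IVIS rests on simulations, in which it nearly always stabilized within five iterations.

Theory for related procedures bounds the number of steps under eigenvalue and signal conditions; see Zhang (2011), Cheng, Honda and Zhang (2016), and Zhang, Jiang and Lan (2018). Foster, Karloff and Thaler (2015) gave a bad instance for forward selection, but a method that never deletes covariates stops within $p$ steps. With deletion, the usual termination argument, as in Miller (1996) for stepwise regression, shows only that no model is visited twice.

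This paper shows that this crude argument is asymptotically exact for IVIS. With a fixed penalty level and a rich spline space, IVIS can visit almost every model of a given size, although the covariates are almost orthonormal and every penalized fit is a strictly convex problem. For collinear covariates and globally minimized group SCAD (gSCAD), we obtain comparably long runs in random samples that meet the conditions of SYZ. Both constructions use the time axis to control the forward and backward steps separately.

The closest earlier results are in optimization. Following the example of Klee and Minty (1972) for the simplex method, Mairal and Yu (2012) constructed exponentially long lasso paths, and De Loera, Haddock and Rademacher (2020) constructed exponential runs of Wolfe's insertion and deletion algorithm. Li and Singer (2018) showed that randomly perturbing the design makes the lasso path polynomial. We borrow from this literature the idea of a counter whose digits act on widely separated scales. Our second counter, in which only neighboring digits interact, resembles those of Kaznatcheev, Cohen and Jeavons (2020). We know of no earlier superpolynomial lower bound for iterative screening. Compared with the optimization examples, our first result adds near orthonormality and an exact count at a given model size, and our second holds for sampled data.

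Section 2 describes the procedure and Section 3 gives the bounds. A modified forward step is studied in Section 4, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. The Iterative VIS Procedure

Consider the model
$$Y(t)=\sum_{l=1}^pX_l(t)\alpha_l(t)+\epsilon(t),\qquad t\in[0,1],\tag{2.1}$$
with subject $i=1,\dots,n$ observed at times $t_{i1},\dots,t_{in_i}$. A covariate is active if $\alpha_l\ne0$. Let $\mathbb G$ be the $K$-dimensional space of splines of fixed degree $\nu\ge0$ with equally spaced knots, equipped with the $L_2$ norm $\|\cdot\|$. For vectors indexed by observations, put
$$\langle y,y'\rangle_n=\frac1n\sum_i\frac1{n_i}\sum_jy_{ij}y'_{ij}.$$
Write $X_lg$ for the vector with entries $X_{li}(t_{ij})g(t_{ij})$.

The *penalized fit on* $A$ is the global minimizer of
$$F(\beta)=\frac12\Big\|Y-\sum_lX_l\beta_l\Big\|_n^2+\sum_lP_\lambda(\|\beta_l\|)\tag{2.2}$$
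over $\beta\in\mathbb G^p$ supported in $A$. The group lasso has $P_\lambda(x)=\lambda x$. The gSCAD penalty has $P_\lambda(0)=0$ and $P_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ for a fixed $a>2$. It is concave, equals $\lambda x$ on $[0,\lambda]$, and equals $\Pi=(a+1)\lambda^2/2$ beyond $a\lambda$.

Given an initial size $k_1$ and a size limit $D\le\infty$, IVIS runs as follows.

1. Take the $k_1$ covariates whose marginal least squares coefficient functions have the largest norms. Let $M_1$ be the support of the penalized fit on them.
2. Given $M_k$, fit $M_k\cup\{l\}$ by least squares for each $l\notin M_k$, and choose the best candidate $l$.
3. Let $M_{k+1}$ be the support of the penalized fit on $M_k\cup\{l\}$.
4. Repeat Steps 2 and 3, stopping at the first $T$ with $M_T=M_{T-1}$ or $|M_T|>D$.

SYZ suggest $k_1=\lfloor 2n/(3\log n)\rfloor$. They screen in Step 2 as in Step 1, which we take to mean choosing the largest norm of the coefficient function of $l$. We call this *rule C*. Their description could also be read as choosing the smallest residual sum of squares (RSS), which we call *rule R*.

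Define the Gram operator $G$ on $\mathbb G^p$ by $\langle\beta,G\beta\rangle=\|\sum_lX_l\beta_l\|_n^2$. Let $\gamma=1/(a-1)$ for gSCAD and $\gamma=0$ for the group lasso. Since $P_\lambda(x)+\gamma x^2/2$ is convex and nondecreasing, $F$ is strongly convex with modulus $\lambda_{\min}(G)-\gamma$ whenever this is positive.

## 3. Theoretical Results

We begin with the elementary upper bound.

**Lemma 1.** *If $\lambda$ is fixed and $\lambda_{\min}(G)>\gamma$, then $T\le1+\sum_{j\le D}\binom pj$.*

Indeed, each fit is feasible at the next iteration, so either it is repeated and IVIS stops, or $F$ strictly decreases. Each fit minimizes $F$ on its own support. Hence $M_1,\dots,M_{T-1}$ are distinct.

One might expect a far better bound for well-conditioned designs. There is none.

**Theorem 1.** *Take either penalty, either rule, a fixed $\lambda>0$, and $0<\varepsilon<1-\gamma$. Let $1\le d\le D$, $k_1\ge1$, $p\ge k_1+9d$, and $K>p$. There is a data set with $n=p$ subjects and $\|G-I\|\le\varepsilon$ on which IVIS visits at least*
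$$\binom{p-k_1-8d}{d}\ \ge\ \Big\{1-\frac{d(k_1+8d)}p\Big\}\binom pd$$
*distinct models of size $d$.*

If $D=d$ and $d(d+k_1)=o(p)$, the largest value of $T$ over these nearly orthonormal designs is therefore
$$\{1+o(1)\}\binom pd,$$
which is asymptotically the number of fits in an exhaustive search. With the suggested $k_1$ and $d=\lfloor p/16\rfloor\le D$, the theorem gives $T\ge2^{p/6}$ for large $p$. Yet the penalized fit on all $p$ covariates is a single well-conditioned convex problem.

The data in Theorem 1 are deterministic, so we next ask whether sampling noise prevents long runs. Conditions A–F of SYZ require the following.

- **A.** Observation times are independent draws, independent of the processes, with density bounded above and away from zero.
- **B, D.** The covariates and the regression function are bounded.
- **C.** Active covariates satisfy $\int\{EX_l(t)Y(t)\}^2dt\ge c_1n^{-2\kappa}$ for some $\kappa\in(0,1/2)$.
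- **E.** Errors have conditional mean zero and exponential moments of every order.
- **F.** The population marginal least squares coefficient functions are close enough to $\mathbb G$.

We add two conditions on the procedure. All sizes may depend on $n$, and the $n_i$ are arbitrary.

- **G.** $1\le d\le\min(k_1,D)$, $p\ge k_1+4d$, and $K\ge15(\nu+1)$.
- **H.** Every penalty level used lies in a deterministic interval $[\lambda_-,\lambda_+]$ with $(dK\log n/n)^{1/2}=o(\lambda_-)$ and $\lambda_+=o(d^{-3/2})$. Within this interval, it may depend on the data and on the iteration.

**Theorem 2.** *Under G and H, there is a sequence of models (2.1) satisfying A–F with $\kappa=1/4$, having $d$ active covariates with coefficients $1/d$, for which the following holds with probability tending to one. IVIS with gSCAD and rule C visits at least*
$$\Big(\Big\lfloor\frac{p-k_1}d\Big\rfloor-3\Big)^d$$
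*distinct models of size $d$, none of which contains an active covariate.*

There is no upper restriction on $p$. Since $\binom pd\le(ep/d)^d$, the count is within a factor $\{e+o(1)\}^d$ of the number of models of size $d$ when $k_1=o(p)$. For example, take $p=n$, $K\asymp n^{1/5}$, $d=\lfloor n^{1/6}\rfloor\le D$, $\lambda=n^{-3/10}$, and the suggested $k_1$. Then $\log T\ge\{5/6-o(1)\}n^{1/6}\log n$ with probability tending to one.

The covariates in Theorem 2 are not standardized and span only $d+1$ dimensions. If $\nu>0$, they vanish on $14\nu$ knot intervals. All candidates tie under rule R, so the theorem also holds for that rule when ties are broken by rule C.

## 4. A Modified Forward Step

Theorem 1 exploits the use of an unpenalized fit in Step 2 and a penalized fit in Step 3. Let $r$ be the residual of the current *penalized* fit, and let $X_l^*$ be the adjoint of $g\mapsto X_lg$. Choosing the largest $\|X_l^*r\|$ in Step 2 gives an active-set method of the kind used by Roth and Fischer (2008).

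**Theorem 3.** *Let $\lambda$ be fixed, $D=\infty$, and $\lambda_{\min}(G)>\gamma$. Put $\varrho=\lambda_{\max}(G)/\{\lambda_{\min}(G)-\gamma\}$. If the penalized fit on all covariates has $s\ge1$ nonzero components, the modified procedure stops at that fit, with*
$$T\le2+s\lceil\varrho s\log(2\varrho s)\rceil.$$

On the data of Theorem 1, with $\varepsilon$ fixed, this is $O(p^2\log p)$. The proof combines linear convergence of greedy methods, as in Shalev-Shwartz, Srebro and Zhang (2010), with a variable-fixing argument in the spirit of Tardos (1985).

## 5. Conclusion

The rapid stabilization of IVIS seen in simulations follows neither from near orthonormality and convexity, nor from the sure screening conditions for VIS. In the setting of Theorem 1, counting models gives the exact worst case.

Both examples depend on very small changes in the criterion, and they do not describe typical data. For fixed $\lambda$, stopping once $F$ decreases by less than $\zeta$ gives $T\le2+\|Y\|_n^2/(2\zeta)$. Theorem 2 concerns the gSCAD minimizer, and local solvers may behave differently. We leave open whether superpolynomial runs occur in random samples of polynomial size from a well-conditioned design.

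## Appendix

### A.1. Proof of Theorem 1

We first show that IVIS can imitate a combinatorial process. Call some indices *decoys*. Give each other index $l$ a positive integer position $x_l$, and let these indices be the vertices of a graph. For a symmetric array $J$ and a vector $h$, put
$$S(l\mid M)=h_l+\sum_{m\in M}J_{lm},\qquad l\notin M.$$

**Lemma 2.** *In the setting of Theorem 1, there is a data set with $n=p$ and $\|G-I\|\le\varepsilon$ that has the following properties.*

*(i) If $S(l\mid M)>S(l'\mid M)$, Step 2 prefers $l$ to $l'$. Step 1 does the same with $M=\emptyset$.*

*(ii) Let $M\subset A$ be an independent set of the graph. If every member of $A\setminus M$ is a decoy or has a neighbor of higher position in $M$, then the penalized fit on $A$ has support $M$.*

**Proof.** Adding a constant to $J$ changes no ranking, so assume $J\ge0$. As $K>p$, there are orthonormal $\phi_0,\dots,\phi_{p-1}\in\mathbb G$ orthogonal to the constants. Read their subscripts modulo $p$. For small $\delta>0$, define
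$$\Sigma_{lm}(t)=\delta J_{lm}^{1/2}\phi_{l+m}(t)+\delta^3\,1\{l,m\text{ adjacent}\}\quad(l\ne m),\qquad \Sigma_{ll}(t)=1-c_0\delta^2h_l,$$
where $c_0=3/2$ for rule C and $c_0=2$ for rule R. Put $\theta_l=\lambda+\tau b_l$, with $b_l=-1$ for decoys and $b_l=\delta^{-4x_l}$ otherwise. We choose $\delta$ first and then $\tau>0$, each small enough for finitely many requirements.

Take a quadrature rule with nodes $t_1,\dots,t_N$ and positive weights $w_1,\dots,w_N$ that is exact for polynomials of degree $3\nu$ on each knot interval. Observe all $p$ subjects at these nodes. At $t_j$, let the covariate matrix be $\mathbf X_j=\{pNw_j\Sigma(t_j)\}^{1/2}$ and the response vector be $pNw_j\mathbf X_j^{-1}\theta$. Then
$$\langle\beta,G\beta\rangle=\int\beta(t)'\Sigma(t)\beta(t)\,dt,\qquad\langle Y,X_lg\rangle_n=\theta_l\int g.$$
In particular, $\|G-I\|\le\varepsilon$ for small $\delta$.

For (i), let $A=M\cup\{l\}$. The restriction of $G$ to $A$ is $G_A=I+\delta R-c_0\delta^2H+O(\delta^3)$. Here $H=\operatorname{diag}(h)$, $R_{ll}=0$, and $R_{lm}$ is multiplication by $J_{lm}^{1/2}\phi_{l+m}$ followed by projection on $\mathbb G$. Thus
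$$G_A^{-1}=I-\delta R+\delta^2(R^2+c_0H)+O(\delta^3).$$
Let $\mathbf 1$ have every component equal to the constant function 1. Orthonormality gives
$$\langle1,(R\mathbf 1)_l\rangle=0,\qquad\|(R\mathbf 1)_l\|^2=\langle1,(R^2\mathbf 1)_l\rangle=\sum_{m\in M}J_{lm},$$
and likewise for the other components. Consequently
$$\|(G_A^{-1}\mathbf 1)_l\|^2=1+\delta^2\Big(3\sum_{m\in M}J_{lm}+2c_0h_l\Big)+O(\delta^3),$$
$$\langle\mathbf 1,G_A^{-1}\mathbf 1\rangle-\langle\mathbf 1,G_M^{-1}\mathbf 1\rangle=1+\delta^2\Big(2\sum_{m\in M}J_{lm}+c_0h_l\Big)+O(\delta^3).$$
At $\tau=0$, these are the squared coefficient norm and the reduction in RSS, divided by $\lambda^2$. The choice of $c_0$ and continuity in $\tau$ give (i).

For (ii), consider first the group lasso, and write $\beta=\tau u$. Then
$$\frac{F(\tau u)-F(0)}{\tau^2}=\frac12\langle u,Gu\rangle-\sum_lb_l\langle1,u_l\rangle+\frac\lambda\tau\sum_l\big(\|u_l\|-\langle1,u_l\rangle\big).$$
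The last sum is nonnegative, and vanishes exactly when all $u_l$ are nonnegative constants. The minimum is at most zero, so the minimizer is bounded and its last sum is $O(\tau)$. Comparison with constant functions shows that, as $\tau\to0$, it converges to the vector of constants $z\ge0$ minimizing $z'Cz/2-b'z$ on $A$, where $C=\int\Sigma$.

The off-diagonal entries of $C$ are $\delta^3$ for adjacent pairs and zero otherwise. Put $z_l=b_l/C_{ll}>0$ on $M$ and $z_l=0$ elsewhere. Then $(Cz)_l=b_l$ on $M$. A decoy $m$ has $(Cz)_m=0>b_m$. If $m$ has a higher neighbor $l\in M$, then
$$(Cz)_m\ge\delta^3b_l/2\ge b_m/(2\delta)>b_m.$$
So this $z$ is the limit, and $\beta_l\ne0$ on $M$ for small $\tau$. For $m\in A\setminus M$, the gradient of the loss has norm
$$\|\theta_m1-(G\beta)_m\|=\lambda+\tau\{b_m-(Cz)_m\}+o(\tau)<\lambda,$$
which forces $\beta_m=0$.

Finally, every $\|\beta_l\|<\lambda$ for small $\tau$. The same $\beta$ is thus stationary for the strictly convex gSCAD criterion, and is its minimizer. ∎

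*The process.* Take $k_1-1$ decoys, $d$ *home* indices with positions $8,16,\dots,8d$, and $q=p-d-k_1+1$ *ordinary* indices with positions $1,\dots,q$. Two non-decoys are adjacent when their positions differ by 1 or 4.

Let $w(1)=10$, $w(3)=9$, $w(4)=3$, and $w=0$ elsewhere. Let $u_l=d+1-i$ for the $i$th home, and $u_l=0$ for ordinary indices. For non-decoys, with $\Delta=|x_l-x_m|$, set
$$J_{lm}=Q_1w(\Delta)+\min(x_l,x_m)\big[1+6d\cdot1\{\Delta\in\{3,4\}\}\big]-2Q_2(u_l+u_m),$$
$$h_l=-(d-2/3)x_l+(2d-1)Q_2u_l.$$
For a decoy $l$, set $h_l=Q_3$ and $J_{lm}=J_{ml}=-2Q_3$. Choose $Q_1,Q_2,Q_3$ in turn, each large enough to dominate all terms not involving it or a later constant.

Step 1 selects the decoys and the first home, and the fit keeps only that home. Decoys rank last thereafter. The $Q_2$ terms contribute $(2d-1-2|M|)Q_2u_l$ to $S(l\mid M)$, apart from a term free of $l$. Hence the lowest unused home is added when $|M|<d$, and an ordinary index is added when $|M|=d$. In particular, $M_d$ consists of all homes.

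Suppose $|M|=d$, with positions $y_1<\dots<y_d$. Up to a constant, the ordinary index at $z$ has score $Q_1W(z)+\psi(z)+\chi(z)$, where
$$W(z)=\sum_iw(|z-y_i|),\qquad\psi(z)=\sum_i\min(z,y_i)-(d-2/3)z,$$
$$\chi(z)=6d\sum_{i:\,|z-y_i|\in\{3,4\}}\min(z,y_i).$$
The function $\psi$ is concave and $d$-Lipschitz. Its slope is $2/3$ to the left of $y_1$ and $-1/3$ just to the right. Lemma 2 gives three moves, whenever the new position is at most $q$.

(a) *All gaps $y_{i+1}-y_i$ are at least 8.* The maximum of $W$ is 10, attained at the points $y_i\pm1$, where $\chi=0$. Among these, $\psi$ selects $y_1+1$. The fit deletes $y_1$.

(b) *One gap is $y_{i+1}-y_i=7$, and the others are at least 8.* The maximum of $W$ is 12, attained at $y_i+3$ and $y_i+4$. The latter gains $6d$ in $\chi$ and loses at most $d$ in $\psi$, so it is added. The fit deletes $y_i$, leaving a gap of 3.

(c) *One gap is $y_{i+1}-y_i=3$, and the others are at least 8.* The maximum of $W$ is 13, attained at $y_i-1$ and $y_{i+1}+1$. The latter gains $6d$ in $\chi$ and loses at most $5d$ in $\psi$, so it is added. The fit deletes both $y_i$ and $y_{i+1}$.

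Call a model of size $d$ *regular* if its gaps are at least 8 and, for each $i$, its $i$th member is the $i$th home or an ordinary index beyond $8i$. From a regular model, move (a) advances the first member. If the first gap becomes 7, moves (b) and (c) remove that member and advance the second, after which the first home is added. If the second gap is now 7, the same moves advance the third member and the second home is added, and so on.

Thus the next regular model arises as follows. Take the least $i$ with $y_{i+1}-y_i\ge9$, or $i=d$ if there is none. Increase $y_i$ by one, and return all lower members to their homes. For the set $\{y_i-7i:1\le i\le d\}$, this is the successor operation in colexicographic order. Starting from $\{1,\dots,d\}$, it runs through all $\binom{q-7d}d$ subsets of size $d$ of $\{1,\dots,q-7d\}$.

Every iteration changes the model, and no model has more than $d$ members, so IVIS does not stop earlier. Since $q-7d>p-k_1-8d$, the count follows. The displayed inequality in the theorem is the union bound for a random $d$-subset to meet a given set of size $k_1+8d$. ∎

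### A.2. Proof of Theorem 2

*The counter.* Let $q=\lfloor(p-k_1)/d\rfloor\ge4$. Define $c(v)=(-1)^{v-1}$ for $1\le v\le q-2$, $c(q-1)=c(q-2)$, and $c(v)=1$ for $v\le0$. Let $f(q-1)=1$, $f(0)=-1$, and $f=0$ elsewhere.

A state is $(v_1,\dots,v_d)\in\{0,\dots,q-1\}^d$. Digit $j$ has direction $s_j=c(v_{j+1})$, with $s_d=1$. It is *finished* if $v_j+s_j$ is out of range, that is, if $s_jf(v_j)=1$. Starting from zero, the counter repeatedly replaces the lowest unfinished digit $v_j$ by $v_j+s_j$.

The finished digits always form an initial segment. Indeed, the first and last moves of a sweep of digit $j$ leave $c(v_j)$ unchanged, and so leave the lower digits finished. Each of the other $q-3$ moves leaves digit $j$ unfinished and restarts digit $j-1$ only. Therefore:

$(*)$ The digit to be moved is the unique unfinished $j$ for which $j=1$ or digit $j-1$ is finished.

Each sweep of a digit starts $q-3$ sweeps of the one below, so the counter makes at least $(q-3)^d$ moves.

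*The windows.* Divide the B-splines into 15 consecutive groups of nearly equal size. Let the window $I_w$ be the union of the knot intervals on which only group $w$ is nonzero. Restrictions of a spline to different windows can be chosen independently. On each knot interval, the squared $L_2$ norm of a spline is comparable to $K^{-1}$ times the sum of its squared active B-spline coefficients (Schumaker (1981)). Hence
$$|I_w|\asymp1,\qquad\|g\|^2\asymp\sum_w\|g\|_{I_w}^2\quad(g\in\mathbb G),\tag{A.1}$$
with constants depending only on $\nu$. All covariates vanish off the windows, so least squares fits separate over windows.

*The response.* Let the times be independent and uniform. For each subject, let $Z_1,\dots,Z_d,U$ be independent random signs, and let $\epsilon$ be an independent error process satisfying E. Put $e_n=(K\log n/n)^{1/2}$. By H, we can choose $\delta$ with
$$\sqrt d\,e_n=o(\delta),\qquad\delta=o(\lambda_-).$$
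On the windows, the active covariates are $Z_j+\delta U$, $j=1,\dots,d$, so that $Y=d^{-1}\sum_jZ_j+\delta U+\epsilon$ there.

**Lemma 3.** *With probability tending to one, the following hold on every window, uniformly in $j$. Errors of coefficient functions are measured in $L_2(I_w)$.*

*(i) The Gram operator of $Z_1,\dots,Z_d,U$ is $I+o(1)$. In the full regression on these variables, $Z_j$ has coefficient $1/d+o(\delta)$, and $U$ has coefficient $\hat u=\delta+o(\delta)$.*

*(ii) The marginal coefficients of $Z_j$ and of $Z_j+\delta U$ are $1/d+o(1/d)$.*

*(iii) Let $R_w(x)$ be the RSS on $I_w$ of the regression on $Z_j+x_jU$, $j=1,\dots,d$. It is smooth near $x=0$, with $\partial R_w(0)/\partial x_j<0$. Moreover, $R_w(0)$ exceeds the RSS of the full regression by $O(\delta^2)$.*

**Proof.** Let $\varphi_k=K^{1/2}B_k$ be the normalized B-splines, and let $\xi,\xi'$ range over the $d+1$ signs. Each $\langle\xi\varphi_k,\xi'\varphi_{k'}\rangle_n$ averages $n$ independent terms bounded by $K$, with second moments $O(K)$. Each $\langle\xi\varphi_k,\epsilon\rangle_n$ averages independent centered terms with $m$th absolute moments $O(m!K^{m/2-1})$. These moment bounds use Jensen's inequality within subjects.

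Bernstein's inequality and a union bound give uniform deviations $O(e_n)$ and $O(K^{-1/2}e_n)$, respectively. The Gram blocks are banded, so each is within $O(e_n)$ in operator norm of its mean, which is $I$ or $0$. Also $|\langle\xi g,\epsilon\rangle_n|=O(e_n)\|g\|_{I_w}$ on each window. Condition H gives $d^2e_n\to0$. The normal equations now give coefficient errors $O(\sqrt d\,e_n)$ in (i) and $O(e_n)$ in (ii).

For (iii), let $\tilde\beta_j$ and $\tilde r$ be the coefficients and residual at $x=0$. The vector $(\tilde\beta_j-1/d)_j$ has norm $O(\sqrt d\,e_n)=o(\delta)$, and $\tilde r=\delta U+\epsilon-\sum_jZ_j(\tilde\beta_j-1/d)$. Invertibility of the Gram operator gives smoothness, and differentiation gives
$$\frac{\partial R_w(0)}{\partial x_j}=-2\langle\tilde r,U\tilde\beta_j\rangle_n=-\frac{2\delta}d\{|I_w|+o(1)\}.$$
The excess RSS is at most $\|U\hat u\|_n^2=O(\delta^2)$. ∎

*The inactive covariates.* These are $X_{j,v}$ for $1\le j\le d$ and $0\le v<q$, together with $X_{1,v}$ for $v=-1,\dots,-(p-d-dq)$. Those with the same $j$ form cluster $j$. A *transversal* has one covariate from each cluster. The $k_1$ covariates $X_{j,0}$, $1\le j\le d$, and $X_{1,v}$, $d-k_1\le v<0$, are the *starters*.

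For each residue $r$ modulo 3, assign one *cost window* and four *control windows*, the latter labeled by $(\sigma,\pi)\in\{-1,1\}\times\{0,1\}$. On these five windows, cluster $j$ is a *reader* if $j$ has residue $r$. Let $\eta>0$ be small, and let $\Gamma$ be a large constant depending only on $\nu$. Put $a_j=3(d+1-j)$ on cost windows and $a_j=3d$ on control windows. Write $V_j=-\eta^{-a_j}Z_j$ and $V_{d+1}=U$.

For a non-reader, set
$$X_{j,v}=Z_j+\eta^{a_j}\{g(v)+\eta^2v\}U,$$
where $g=c$ if $j$ has residue $r+1$, and $g=f$ if $j$ has residue $r-1$. For a reader on a cost window, set
$$X_{j,v}=Z_j+v\eta^{a_j-1}V_{j+1}.$$
On the control window $(\sigma,\pi)$, call $v+\sigma$ the *target* of the *source* $v$ if $v$ has parity $\pi$ and both lie in $\{0,\dots,q-1\}$. For a reader, set $X_{j,v}=Z_j+5v\eta^{3d+2}U$ if $v$ is not a target. For targets, set
$$X_{j,v+\sigma}=\Gamma^{-1}\Big[Z_j+\eta^{3d+2}\big\{(5v+2+\eta)U-\sigma V_{j+1}-c(v)V_{j-1}\big\}\Big],$$
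with $c(v)V_0$ read as $U$. Finally, multiply the starters by $\Gamma^{-2}$ on the cost windows.

As $\eta\to0$, each $X_{j,v}$ tends to $Z_j$ times a scale factor in $\{1,\Gamma^{-1},\Gamma^{-2}\}$. Conditions A, B, D, and E thus hold for small $\eta$. Condition C holds because active covariates have $EX_lY\ge1/d$ on the windows and $d^2=o(n^{1/2})$. The population marginal coefficients are constant on each window and unconstrained elsewhere. They can be taken in $\mathbb G$, so F holds with no approximation error.

Now fix $n$ and a sample satisfying Lemma 3, and let $\eta\to0$. Constants in terms $O(\eta^k)$ may depend on $n$, $p$, and the sample, but not on $\lambda\in[\lambda_-,\lambda_+]$.

*Spans.* Fix a transversal and a window. Write $\equiv$ for equality modulo constant linear combinations of its covariates. For a non-reader, $V_j\equiv\{g(v_j)+\eta^2v_j\}U$. Substituting into the readers shows that each $X_{j,v}$ is congruent to its scale factor times $Z_j+x_j(v)U$, with the following offsets.

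| Covariate | Offset |
|---|---|
| Non-reader | $\eta^{a_j}\{g(v)+\eta^2v\}$ |
| Cost reader | $v\eta^{a_j-1}\{s_j+O(\eta^2)\}$ |
| Control reader, not a target | $5v\eta^{3d+2}$ |
| Control reader, target of $v$ | $\eta^{3d+2}\{5v+m+\eta+O(\eta^2)\}$ |

Here
$$m=2-\sigma s_j-c(v)f(v_{j-1})\in\{0,\dots,4\},\tag{A.2}$$
with the last product read as 1 when $j=1$.

The transversal spans the same space as the variables $Z_j+x_j(v_j)U$. A candidate $X_{j,v}$ is congruent to $e_wU$, where $e_w$ is its scale factor times $x_j(v)-x_j(v_j)$. An active candidate has $e_w=\delta-x_j(v_j)$. All offsets are $O(\eta^2)$, and all $e_w$ are nonzero.

*The forward step.* Adding any candidate gives the span of the full regression, and the candidate's coefficient on $I_w$ is $\hat u/e_w$. By (A.1) and Lemma 3(i), its norm is comparable to $\delta\max_w|e_w|^{-1}$, with constants depending only on $\nu$.

The table shows that $|e_w|^{-1}=O(\eta^{-3d-2})$, with one exception: the current digit and the candidate form a source–target pair of a control reader with $m=0$. In that case, $|e_w|^{-1}\sim\eta^{-3d-3}$ if the candidate is the source, and $|e_w|^{-1}\sim\Gamma\eta^{-3d-3}$ if it is the target.

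By (A.2), the second case means that the candidate is $v_j+s_j$, and that $j=1$ or digit $j-1$ is finished. By $(*)$, only the counter's next move qualifies. For large $\Gamma$, rule C selects it.

*Comparison of transversals.* Change only $v_j$, to $v_j'$, and put $k=3(d+1-j)$. On the cost window where $j$ is a reader, its offset changes by $(v_j'-v_j)s_j\eta^{k-1}\{1+O(\eta^2)\}$. Every other offset, on every window, changes by $O(\eta^k)$. Lemma 3(iii) and the mean value theorem give
$$\text{the RSS strictly decreases if }(v_j'-v_j)s_j>0.\tag{A.3}$$

*The backward step.* Let $A$ consist of a transversal and further members of one cluster $j$. By (A.3), a unique transversal $M^\circ\subset A$ has the least RSS. We claim that the penalized fit on $A$ is the least squares fit on $M^\circ$. The latter has criterion at most $\mathrm{RSS}(M^\circ)/2+d\Pi$, so consider any $\beta$ supported in $A$ with
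$$F(\beta)\le\mathrm{RSS}(M^\circ)/2+d\Pi.\tag{A.4}$$
By Lemma 3(iii), the squared distance of its fitted values from those of the full regression is $O(\delta^2+d\lambda^2)=o(d^{-2})$. When these values are written in terms of $Z_1,\dots,Z_d,U$, each $Z_k$ therefore has coefficient $1/d+o(1/d)$ on each window.

Take a control window on which $j$ is not a reader. For a reader $k$, only one covariate of $A$ involves $Z_k$, so its coefficient has norm of order $1/d$ there. For a non-reader $k$, the coefficient of $Z_k$ is then $\sum_v\beta_{k,v}+O(\eta^2)$. Thus, for a constant $c_2>0$ and large $n$,
$$\sum_v\|\beta_{k,v}\|\ge c_2/d>2a\lambda\qquad(k=1,\dots,d).\tag{A.5}$$
Each cluster other than $j$ pays the full penalty $\Pi$. By (A.4) and Lemma 3(iii), cluster $j$ pays at most $\Pi+O(\delta^2)<2\Pi$. Concavity gives $P_\lambda(x)\ge x\Pi/(a\lambda)$ on $[0,a\lambda]$, so (A.5) forces one coefficient in that cluster to have norm above $a\lambda$.

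Let $M$ be the transversal of these $d$ large coefficients, and let $L$ be the sum of the norms of the remaining ones. The latter pay $O(\delta^2)<\lambda^2$ in total. Each thus has norm below $\lambda$, and their penalty is $\lambda L$. Their covariates are congruent to $O(\eta^2)U$ modulo $M$, so expansion about the least squares residual on $M$ gives
$$F(\beta)\ge\mathrm{RSS}(M)/2+d\Pi+\{\lambda-O(\eta^2)\}L.$$
With (A.4), this yields $L=0$ and $M=M^\circ$. The penalty is then $d\Pi$, so $\beta$ is the least squares fit. This proves the claim.

*The run.* By Lemma 3(ii), the starters have marginal coefficient norms of order $\Gamma^2/d$, and all other norms are $O(\Gamma/d)$. For large $\Gamma$, Step 1 screens exactly the starters. As $s_1=1$ there, the claim and (A.3) give $M_1=\{X_{j,0}:1\le j\le d\}$.

From then on, Step 2 proposes the counter's next move, and Step 3 carries it out. The RSS strictly decreases, so the models are distinct. Each has $d$ members, all inactive.

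This holds for all $\eta$ below a positive threshold determined by the signs, times, and errors, whose law does not involve $\eta$. We can therefore choose a deterministic $\eta_n$ small enough to lose at most $1/n$ of the probability in Lemma 3. ∎

### A.3. Proof of Theorem 3

Write $\mu=\lambda_{\min}(G)-\gamma$ and $\Lambda=\lambda_{\max}(G)$. Let $\beta^*$ be the full fit. Let $\beta$ be the current fit, with support $M$, and put $\Delta=F(\beta)-F(\beta^*)$ and $v=\max_{l\notin M}(\|X_l^*r\|-\lambda)_+$.

There is a subgradient of $F$ at $\beta$ that vanishes on $M$ and has blocks of norm at most $v$ elsewhere. Strong convexity gives
$$\Delta\le\sum_{l\notin M}\big(v\|\beta_l^*\|-\mu\|\beta_l^*\|^2/2\big)\le\frac{sv^2}{2\mu}.$$
Since $P_\lambda(x)\le\lambda x$, a step of length $v/\Lambda$ in the chosen block lowers $F$ by at least $v^2/(2\Lambda)$. Each iteration therefore multiplies $\Delta$ by at most $1-1/(\varrho s)$, and the procedure cannot stop while $\Delta>0$.

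Suppose $\Delta>0$, and let $x=\max_{l\notin M}\|\beta^*_l\|$. Then
$$\mu x^2/2\le\Delta\le\Lambda sx^2/2.$$
The first inequality is strong convexity. For the second, set the blocks of $\beta^*$ outside $M$ to zero. By stationarity, this raises $F$ by
$$\sum_{l\notin M}\big\{\|\beta^*_l\|P'_\lambda(\|\beta_l^*\|)-P_\lambda(\|\beta_l^*\|)\big\}+\frac12\Big\|\sum_{l\notin M}X_l\beta^*_l\Big\|_n^2,$$
and the first sum is nonpositive by concavity.

After $\lceil\varrho s\log(2\varrho s)\rceil$ further iterations, $\Delta<\mu x^2/2$. The covariate attaining $x$ then belongs to every later model. After at most $s$ such phases the fit is $\beta^*$, and one more iteration confirms it. ∎
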